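# Topological rigidity of the Oja subspace flow and its generalisation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Oja subspace flow and its extension to indefinite matrices by Webers and Manton are classified up to topological equivalence, for simple spectra and subspaces of dimension $p\ge3$. Suppose that at least three eigenvalues lie below the penalty parameter $\mu$ and none equals it. Then two flows on $\mathbb R^{n\times p}$ are equivalent if and only if the distances from $\mu$ to the eigenvalues below it agree up to a common factor. In particular, two such Oja flows that are related by a homeomorphism are related by an orthogonal matrix and a constant change of speed. The distances are determined, up to this factor, by the abstract directed graph that records which equilibria are joined by trajectories. For $p\le2$ the graph depends only on the number of distances. A corresponding classification is proved on the Stiefel manifold for $3\le p<n$.**

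*Keywords*— **Signal subspaces, Gradient flows, Topological equivalence, Structural stability, Parallel transport**

## I. Introduction

Adaptive algorithms for signal subspaces are often designed and compared through matrix differential equations. The best known is Oja's flow [1]

$$\dot Z=(I-ZZ^T)AZ,\qquad Z\in\mathbb R^{n\times p},\tag{1}$$

which finds the major subspace of a positive definite matrix $A$. Building on [2], Webers and Manton [3] studied the cost function

$$f(X)=\tfrac12\operatorname{tr}\{X^TCX\}+\tfrac\mu4\|I-X^TX\|_F^2\tag{2}$$

for an arbitrary symmetric matrix $C$, and its negative gradient flow

$$\dot X=-CX+\mu X(I-X^TX).\tag{3}$$

They found a linear map taking (1) to (3), and observed that no such map back is given by their formula when $\mu I-C$ is indefinite. This raises the question of which of these flows differ in more than their coordinates. Two flows are *topologically equivalent* if a homeomorphism takes the oriented trajectories of one onto those of the other.

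The equilibria and domains of attraction of (1) are described in [4], [5]. Recent work treats nonsymmetric matrices [6] and the geometry of weighted variants [7]. Classification results are available for the motion of the subspace alone. For a simple spectrum this is a Morse–Smale flow on the Grassmannian [8], [9], so by structural stability [10] every simple spectrum gives the same phase portrait. See [11] for general flows on projective space. No classification of the matrix flows themselves appears to be known.

The main result is that the matrix flows behave in the opposite way. Let $p\ge3$, let $C$ have simple eigenvalues different from $\mu$, and let $\lambda_1<\dots<\lambda_m$ be those below $\mu$, with $m\ge3$. Then

$$(\mu-\lambda_1:\mu-\lambda_2:\dots:\mu-\lambda_m)$$

is a complete invariant for topological equivalence of the flows (3) on $\mathbb R^{n\times p}$ (Theorem 2). For $p\ge3$ this covers the whole class of minor subspace flows proposed in [3], where $m\ge p$. No continuity is needed to recover the invariant: it is preserved by any bijection of equilibria that respects connecting trajectories in both directions.

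Eigenvalue ratios are known to be topological invariants when invariant manifolds are tangent [12]. The mechanism here is different. Along a connection the columns move by parallel transport, and the resulting rotations of the basis fill surfaces in $O(3)$. The singularities of these surfaces encode the gaps between the eigenvalues.

It is also shown, for every $p$, that (3) is equivalent to the product of an Oja flow and a linear sink (Theorem 1). Finally, the restrictions of (1) to orthonormal frames are classified for simple spectra and $3\le p<n$ (Theorem 3).

## II. Critical points and their connections

### A. Critical points

The standing assumptions are those of [3].

A1. $\mu>0$ and $1\le p\le n$.

A2. $C=C^T$ has simple eigenvalues $\lambda_1<\dots<\lambda_n$.

A3. $\mu I-C$ is invertible.

After an orthogonal change of coordinates and a scaling of time, (3) reads

$$\dot X=AX-XX^TX,\qquad A=A_+\oplus(-B).\tag{4}$$

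Here $B>0$ is diagonal and $A_+=\operatorname{diag}\{a_1,\dots,a_m\}$ with $a_i=1-\lambda_i/\mu>0$. Put $a_{m+1}=0$ and define the *gaps* $b_i=a_i-a_{i+1}$ for $i\le m$. As noted in [3], the substitution $X=A^{1/2}Z$ turns (1) into a flow (4) with $m=n$.

At an equilibrium, a nonzero $i$th row of $X$ is an eigenvector of $X^TX$ with eigenvalue $A_{ii}$. The nonzero rows are therefore orthogonal, with squared lengths $A_{ii}$. The equilibria are thus the matrices

$$X=[\mathcal I;V],\qquad \mathcal I=\{i_1<\dots<i_k\}\subset\{1,\dots,m\},\quad V=[v_1\ \cdots\ v_k],\quad V^TV=I,$$

whose row $i_l$ is $\sqrt{a_{i_l}}\,v_l^T$ and whose other rows vanish. Let $d_j(X)$ be the number of indices in $\mathcal I$ that are at most $j$.

*Definition 1 (Connection graph):* The vertices of the directed graph $\Gamma$ are the equilibria. There is an edge $X\to X'$ if a nonconstant solution tends to $X$ as $t\to-\infty$ and to $X'$ as $t\to\infty$. An *ancestor* of $X'$ is the start of a directed path, possibly empty, ending at $X'$.

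The graph is given no topology. A topological equivalence induces an isomorphism of connection graphs.

### B. Connections

*Lemma 1:* Let $\hat A=A_+\oplus0_{p\times p}$. The solutions of (4) that are bounded on $\mathbb R$ are exactly the matrices $\begin{bmatrix}A_+^{1/2}Z_+\\0\end{bmatrix}$, where $Z_+$ consists of the first $m$ rows of a solution of

$$\dot Z=(I-ZZ^T)\hat AZ,\qquad Z^TZ=I.\tag{5}$$

*Proof:* Put $M=X^TX$. The last $n-m$ rows of $X$ contract exponentially, so they vanish on a bounded solution. Define $Z_+$ as in the statement and let $N=I-Z_+^TZ_+$. Then $\dot N=-MN-NM$.

Suppose $u^TNu=-1$ at some time, and continue $u$ by $\dot u=Mu$. Then $u^TNu=-1$ at all times, and hence

$$\tfrac{d}{dt}\|u\|^2\ge2a_m\|Z_+u\|^2\ge2a_m.$$

This is impossible on all of $\mathbb R$, so $N\ge0$. Let $Z_0$ solve $\dot Z_0=-Z_0M$ with $Z_0(0)=N(0)^{1/2}$. Then $Z_0^TZ_0=N$, and stacking $Z_+$ on $Z_0$ gives a solution of (5). The converse follows by substitution. □

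*Lemma 2:* Let $X\to X'$ be an edge and $Z(t)$ a corresponding solution of (5).

(1) The row space of $X'$ contains that of $X$, and $d_j(X)\le d_j(X')$ for all $j\le m$.

(2) If $d_j(X)=d_j(X')$, the first $j$ rows of $Z(t)$ are orthogonal to the remaining rows for all $t$.

*Proof:* The range of $Z(t)$ is $e^{\hat At}E$ for a fixed subspace $E$. Let $P_j$ project onto the span $\mathbb R^j$ of the first $j$ coordinate vectors. Take echelon bases of $E$ with respect to the last, and then the first, nonzero coordinates. Passing to the limits $t\to\mp\infty$ gives

$$d_j(X)=\dim(E\cap\mathbb R^j),\qquad d_j(X')=\dim P_jE.\tag{6}$$

This proves the inequality. Equality means $P_jE\subset E$, so that $P_j$ commutes with $ZZ^T$, which is part (2).

Since $\dot X=(A-XX^T)X$, the row space of the solution $X(t)$ is constant. It contains the row spaces of both limits and has dimension $d_m(X')$, so it equals the row space of $X'$. □

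Cut the rows of $Z$ after every $j$ with $d_j(X)=d_j(X')$. Each resulting *block* has a constant row space and, in an orthonormal basis of that space, solves an equation of the form (5). A block with one row is constant. Conversely, solutions of (4) with orthogonal row spaces and disjoint sets of nonzero rows can be added.

The simplest moving solution consists of rows $j<i$ equal to $\pm\sin\tau\,v^T$ and $\cos\tau\,v^T$, where $\tan\tau=e^{(a_j-a_i)t}$. It *moves* $v$ from index $i$ to index $j$, with either sign. For $i=m+1$ it creates a new row of $X$.

The following convention is used when $\operatorname{rank}X=\operatorname{rank}X'-1$. Replace $\mathbb R^p$ by the row space of $X'$. By (6), $Z_0$ then has rank one, and its range is constant, so it can be taken to be a single row. Accordingly, $X$ is *completed* by the index $m+1$ and a unit vector extending $V$ to a basis of that row space. The sign of this vector is immaterial.

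Define the *height* of $X$ as $\sum_{j\le m}d_j(X)$. An edge that raises the height by exactly one is called a *step*.

*Lemma 3:* The steps are the following changes, which leave all other rows fixed:

(1) moving a vector, with either sign, from index $j+1\le m$ to an unoccupied index $j$;

(2) creating row $m$.

The height of $X$ is the length of the longest directed path ending at $X$.

*Proof:* If no $d_j$ changes, the first $m$ rows are separate blocks and the solution of (4) is constant. Hence every edge raises the height. If only $d_j$ changes, the only rows of $X$ that move are $j$ and $j+1$, or just $m$ if $j=m$, and their row space is a line. This gives the list.

Every nonzero vertex is the end of a step, since its last index can be increased, or deleted if it equals $m$. The last assertion follows. □

## III. Rotation of the basis along a connection

### A. Parallel transport

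Consider a block with four rows and rank three. In this section its rows are numbered $1,\dots,4$ and its gaps are denoted by $b=(b_1,b_2,b_3)$. Its range is $\nu(t)^\perp$, where $\nu(t)$ is the unit vector in the direction

$$(c_1,\ c_2e^{s_2t},\ c_3e^{s_3t},\ c_4e^{s_4t}),\qquad s_j=b_1+\dots+b_{j-1}.$$

By (5), each column $w$ satisfies

$$\dot w=-\langle\dot\nu,w\rangle\,\nu,\tag{7}$$

which is parallel transport on the unit sphere.

If $c_1c_4\ne0$, the curve $\nu$ runs from $\pm e_1$ to $\pm e_4$. Let $H(c)\in O(3)$ be the matrix of the transport, with **rows labelled $1,2,3$ and columns labelled $2,3,4$**. It is analytic in $c$, because $\dot\nu$ decays exponentially, uniformly on a complex neighbourhood of $c$. Define

$$\mathcal H(b)=\{\Delta_1H(c)\Delta_2:\ c_1c_4\ne0,\ \Delta_1,\Delta_2\text{ diagonal with entries }\pm1\}.$$

It suffices to take $c\ge0$, since the signs of the $c_j$ can be absorbed in $\Delta_1$ and $\Delta_2$.

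For the flow (4) and $1\le i\le m-2$, write $\mathcal H_i=\mathcal H(b_i,b_{i+1},b_{i+2})$. By Lemma 2, up to the signs of the columns of $V$ and $V'$,

$$[\{i+1,i+2,i+3\};V]\to[\{i,i+1,i+2\};V']\quad\Longleftrightarrow\quad V'^TV\in\mathcal H_i.\tag{8}$$

For $i=m-2$ the first vertex is understood to be completed.

The transport is explicit for $c=(1,0,1,\epsilon)$ with $\epsilon>0$. Put

$$\rho=\frac{b_3}{b_1+b_2},\qquad \sigma(x)=\frac{x}{\sqrt{1+x^2}},\qquad y(\phi)=\sin\phi\,\tan^\rho\phi .$$

Then $\nu=(\cos\psi\cos\phi,\ 0,\ \cos\psi\sin\phi,\ \sin\psi)$, where $0<\phi<\pi/2$ and $\sin\psi=\sigma(\epsilon y)$.

Represent a tangent vector of this two-dimensional sphere by a complex number $z$, using the unit vectors in the directions of $\phi$ and $\psi$ as a basis. This basis starts as $(e_3,e_4)$ and ends as $(-e_1,-e_3)$. Equation (7) becomes $dz=-\mathrm iz\sin\psi\,d\phi$. Hence $z(\phi)=e^{\mathrm i\eta(\phi)}z(\pi/2)$, where

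$$\eta(\phi)=\int_\phi^{\pi/2}\sin\psi\,d\phi .$$

With $\theta=\eta(0)$, the transport matrix is

$$H_\theta=\begin{bmatrix}0&-\cos\theta&-\sin\theta\\1&0&0\\0&\sin\theta&-\cos\theta\end{bmatrix}.\tag{9}$$

The angle $\theta$ increases strictly from $0$ to $\pi/2$ with $\epsilon$. The value $\theta=\pi/2$ is attained for $c=(1,0,0,1)$.

### B. Connections of rank two

*Proposition 1:* For $p\le2$, the graph $\Gamma$ depends only on $m$ and $p$.

*Proof:* The origin is joined to every other vertex, and the edges between vertices of rank one are the moves described after Lemma 2. After completion, it remains to consider

$$[\{i_1,i_2\};V]\to[\{j_1,j_2\};V'],\qquad j_1\le i_1,\quad j_2\le i_2,$$

with different index sets and $V,V'\in O(2)$.

Suppose $j_2>i_1$. There is a cut after row $i_1$, so the two vectors move separately.

Suppose $j_2<i_1$. Let $E$ be the graph of a map $T\in O(2)$ between the two coordinate planes. The matrix $V'^TV$ depends continuously on $T$ and changes sign with $T$. An odd continuous map between circles is onto, and changing the sign of one row exchanges the components of $O(2)$. Hence every pair $V,V'$ occurs.

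Suppose $j_2=i_1$. By (6), the range of $Z(t)$ lies in the span of three unit vectors, supported before, at and after position $i_1$. Their derivatives are orthogonal to this span. In this moving basis the columns of $Z$ are therefore parallel along a curve in an octant of the two-dimensional sphere. Either the curve is the geodesic giving $\theta=\pi/2$, or $\phi$ is monotone along it and the derivation of (9) gives $0<\theta<\pi/2$. All these values of $\theta$ occur, and the signs of rows $j_1$ and $i_2$ are free. Hence

$$\text{for }j_2=i_1,\text{ there is an edge if and only if }\langle v_1,v_2'\rangle>0.\tag{10}$$

None of these conditions involves the eigenvalues. □

### C. Recovering the gaps

The surface $\mathcal H(b)$ contains the arc (9) for every $b$. Its slope along this arc will be shown to depend on $b$. Put

$$\gamma=\frac{b_2}{b_1+b_2},\qquad k(\phi)=\sin\phi\,\tan^{-\gamma}\phi,\qquad J(\epsilon)=\int_0^{\pi/2}e^{-\mathrm i\eta}\,(k-\mathrm ik'\sin\psi)\,d\phi .$$

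The function $k$ vanishes at both ends and $k'$ is integrable. As $\epsilon\to0$, $J$ tends to $k_0=\int_0^{\pi/2}k\,d\phi>0$.

*Lemma 4:* For small $\theta=\theta(\epsilon)>0$,

$$F(\theta):=\lim_{\substack{H\to H_\theta\\ H\in\mathcal H(b),\ H_{12}\ne0}}\frac{H_{32}}{H_{12}}=\frac{\operatorname{Im}J(\epsilon)}{\operatorname{Re}J(\epsilon)}.\tag{11}$$

In particular, the germ of $F$ at $0$ is determined by the set $\mathcal H(b)$.

*Proof:* First consider $c=(1,c_2,1,\epsilon)$. For $j=1,3$, let $w$ be the parallel field ending at $e_j$. By (7),

$$H_{j2}=w_2(-\infty)=\int\nu_2\langle d\nu,w\rangle.$$

At $c_2=0$ one has $\nu_2=0$ and $\partial\nu_2/\partial c_2=k\cos\psi$. Therefore

$$\frac{\partial}{\partial c_2}(H_{12}+\mathrm iH_{32})=-\int ke^{-\mathrm i\eta}\cos\psi\,(\cos\psi\,d\phi+\mathrm i\,d\psi)=-J(\epsilon),$$

where the last equality is an integration by parts. Both entries vanish when $c_2=0$, so (11) holds on this part of the surface. It remains to show that no other part approaches $H_\theta$.

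By scaling and shifting time, assume $c_1=1$ and that $\bar c=(c_2,c_3,c_4)\ge0$ is a unit vector. Allow $c_4=0$, so that $\bar c$ ranges over a compact set. Together with $\nu$, the parallel fields starting at $e_2,e_3,e_4$ form an orthogonal matrix

$$\begin{bmatrix}\nu_1&\ell^T\\u&W\end{bmatrix}.$$

With $D=\operatorname{diag}\{s_2,s_3,s_4\}$, equation (7) reads

$$\dot W=-uu^TDW,\qquad \dot\ell^T=-\nu_1u^TDW.$$

One has $\|u\|\le e^{s_2t}$ for $t\le0$, and $\nu_1\|u\|\le e^{-s_2|t|}$ for all $t$. Hence the unit vector $\ell(\infty)$ is continuous in $\bar c$. When $c_4>0$ it is the first row of $H(c)$.

An index $j$ with $c_j=0$ decouples and has $\ell_j=0$. Discard such indices. The matrix $U=W^{-1}$ solves $\dot U=Uuu^TD$ with $U(-\infty)=I$. Thus $U(0)$ has positive entries and $U(0)^{-1}U(t)$ has nonnegative entries for $t\ge0$. Orthogonality gives $-\ell=\nu_1Uu$, so $-\ell(\infty)$ lies in the closed cone generated by the columns of $U(0)$. Consequently

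$$\ell_j(\infty)\ne0\quad\Longleftrightarrow\quad c_j\ne0.\tag{12}$$

Now let a sequence $\Delta_1H(c)\Delta_2$ tend to $H_\theta$. By (12), every limit point of $\bar c$ has $c_2=0$ and $c_3,c_4>0$. Since $\theta(\epsilon)$ is injective, there is only one limit point, and it represents $(1,0,1,\epsilon)$. Eventually $\Delta_1H_\theta\Delta_2=H_\theta$. This forces the first and third signs of $\Delta_1$ to agree, so the signs do not affect $H_{32}/H_{12}$. □

Define the *order* of $F$ as the supremum of all $s$ such that $F(\theta)$ equals an odd polynomial plus $O(\theta^s)$ as $\theta\downarrow0$.

*Lemma 5:* The order of $F$ is $b_2/\min\{b_3,b_1+b_2\}$. For fixed $b_1,b_2$ and $b_3\ge b_1+b_2$, the limit $K=\lim_{\theta\downarrow0}F(\theta)/\theta^\gamma$ exists and is strictly increasing in $b_3$.

*Proof:* Put $R=1/\rho$, $r=\gamma R=b_2/b_3$ and $\delta=\pi/2-\phi$. Note that $r<R$. The variable $y$ increases from $0$ to $\infty$. The functions $ky^r$ and $\delta y^R$ are bounded and tend to $1$ as $y\to\infty$. Split $J=\mathrm iS+J_1$, where

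$$S=-\int k'\sin\psi\,d\phi=\int k\,d\sigma(\epsilon y),\qquad J_1=k_0+\int(e^{-\mathrm i\eta}-1)(k-\mathrm ik'\sin\psi)\,d\phi .$$

*Case $R\le1$.* For $0\le s<1$ put $\beta(s)=\int_0^\infty x^{-s}\sigma'(x)\,dx$. Dominated convergence gives $S\sim\beta(r)\epsilon^r$. Similarly, $\theta=\int\delta\,d\sigma(\epsilon y)$ satisfies

$$\theta\sim\beta(R)\epsilon^R\quad(R<1),\qquad \theta\sim\epsilon\log(1/\epsilon)\quad(R=1).$$

Since $J_1=k_0+O(\theta)$, it follows that $F\sim\beta(r)\epsilon^r/k_0$. The order is therefore $\gamma<1$. Moreover, $K=0$ if $R=1$, and

$$K=\frac{\beta(\gamma R)}{k_0\,\beta(R)^\gamma}>0\qquad\text{if }R<1.$$

By Hölder's inequality $\log\beta$ is strictly convex, so

$$\frac{d\log K}{dR}=\gamma\big[(\log\beta)'(\gamma R)-(\log\beta)'(R)\big]<0.$$

This proves the second assertion.

*Case $R>1$.* Fix a noninteger $s$ with $\max\{1,r\}<s<R$, and put $x=|\epsilon|\delta^{-\rho}$. Say that $G(\epsilon,\phi)$ has weight $w$ if $G=O(\delta^w)$ and

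$$G=\sum_{0\le j<s}G_j(\phi)\epsilon^j+O(\delta^wx^s),\qquad G_j=O(\delta^{w-\rho j}).$$

For $x\ge1$ the remainder estimate follows from the other two bounds. For $x\le1$ expansions can be multiplied, so weights add under multiplication.

The function $\sin\psi$ has weight $0$. As $\rho s<1$, integration shows that $\eta$ has weight $1$. Since $\eta=O(\delta x)$, expanding the exponential shows that $e^{-\mathrm i\eta}-1$ also has weight $1$. Hence $\theta$ and $J_1$ are polynomials in $\epsilon$ up to $O(|\epsilon|^s)$.

Replacing $\epsilon$ by $-\epsilon$ negates $\theta$ and conjugates $J_1$. The polynomials for $\theta$ and $\operatorname{Im}J_1$ are therefore odd, and the one for $\operatorname{Re}J_1$ is even. Also $\theta'(0)=\int y\,d\phi>0$ and $\operatorname{Re}J_1(0)>0$. Since $F=(S+\operatorname{Im}J_1)/\operatorname{Re}J_1$, it suffices to show that $S(\epsilon)$ has order $r$.

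Write $S=\int\sigma(\epsilon y)(-dk/dy)\,dy$, where $-dk/dy\sim ry^{-r-1}$. Let $\sigma_r$ be $\sigma$ minus its Taylor terms of degree less than $r$. The Lagrange remainder for $(1+z)^{-1/2}$ shows that $\sigma_r$ has no zero on $(0,\infty)$. For a large fixed $y_0$, $S$ differs by an odd analytic function from

$$\int_{y_0}^\infty\sigma_r(\epsilon y)(-dk/dy)\,dy .$$

The modulus of this integral is comparable to $\epsilon^r\int_{\epsilon y_0}^\infty|\sigma_r(x)|x^{-r-1}dx$. This is comparable to $\epsilon^r\log(1/\epsilon)$ if $r$ is an odd integer, and to $\epsilon^r$ otherwise. In neither case can it be cancelled by an odd polynomial. The order is thus $r$. □

*Proposition 2:* If $\mathcal H(b)=\mathcal H(\tilde b)$, then $b$ and $\tilde b$ are proportional.

*Proof:* Scaling $b$ only rescales time, so let $b_2=1$. Reverse both time and the order of the coordinates. This shows that $\mathcal H(b_3,1,b_1)$ is obtained from $\mathcal H(b_1,1,b_3)$ by transposing and reversing rows and columns. By Lemmas 4 and 5, the set $\mathcal H(b)$ therefore determines

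$$\xi_1=\min\{b_1,b_3+1\},\qquad \xi_3=\min\{b_3,b_1+1\}.$$

If $|\xi_3-\xi_1|<1$, then $(b_1,b_3)=(\xi_1,\xi_3)$. If $\xi_3-\xi_1=1$, then $b_1=\xi_1$ and $b_3\ge b_1+1$, so $K$ determines $b_3$. The only remaining case, $\xi_1-\xi_3=1$, is symmetric. □

## IV. Isomorphisms of connection graphs

To apply Proposition 2, a graph isomorphism must be shown to preserve the matrices $V'^TV$ up to signs. The tool is the fundamental theorem of projective geometry [13]: for $p\ge3$, a bijection of the projective space of $\mathbb R^p$ that takes projective lines onto projective lines is induced by some $g\in GL(p,\mathbb R)$.

Write $g*V$ for the Gram–Schmidt orthonormalisation of $gV$. Objects belonging to a second flow carry a tilde.

*Lemma 6:* Let $p\ge3$ and $m\ge3$, and let $\Phi:\Gamma\to\tilde\Gamma$ be an isomorphism. Then $\tilde m=m$, and there is a $g\in GL(p,\mathbb R)$ such that $\Phi[\mathcal I;V]=[\mathcal I;g*V]$ up to the signs of the columns.

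*Proof:* By Lemma 3, $\Phi$ preserves heights and steps. The vertices of height one are the $[\{m\};u]$. By Lemma 2, a vertex of rank one has at most two such ancestors. A vertex of higher rank has at least three, with $u=v_1,-v_1,v_2$. Thus $\Phi$ preserves rank one. The largest height in rank one is $m$, so $\tilde m=m$.

Two vertices $[\{m\};u]$ and $[\{m\};u']$ are ancestors of a common vertex of rank one exactly when $u'=\pm u$. Hence $\Phi$ induces a bijection $\varphi$ of projective space.

Let $L(X)$ be the set of points $\mathbb Ru$ for which $[\{m\};u]$ is an ancestor of $X$. These points span the row space of $X$. If $X$ has rank two, it has an ancestor with index set $\{m-1,m\}$, and (10) shows that $L(X)$ is a whole projective line. If $X$ has larger rank, $L(X)$ properly contains a projective line.

The projective lines are therefore the minimal sets among the $L(X)$ with $\operatorname{rank}X\ge2$. So $\varphi$ is induced by some $g$. It follows that $\Phi$ acts on row spaces by $g$ and preserves rank.

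Consider the vertices of rank $s$ from which $X=[\mathcal I;V]$ can be reached by steps. By Lemma 3, the unique highest one is $[\{i_1,\dots,i_s\};[v_1\cdots v_s]]$. Hence $\Phi$ commutes with these truncations. Their heights determine $\mathcal I$, and their row spaces determine $V$ up to signs. □

*Lemma 7:* Let $p\ge3$ and $g\in GL(p,\mathbb R)$. Suppose that, for all orthonormal triples $V,V'$,

$$V'^TV\in\mathcal H(b)\quad\Longrightarrow\quad(g*V')^T(g*V)\in\mathcal H(\tilde b).$$

Then $g$ is a multiple of an orthogonal matrix.

*Proof:* Let $\mathcal N$ be the set of first rows of the matrices in $\mathcal H(\tilde b)$ with $H_{32}=0$. Normalise $c_1=c_4=1$. The analytic function $H_{32}$ of $(c_2,c_3)\in\mathbb R^2$ is not identically zero, because $F$ has finite order. Its zero set is therefore null, and so $\mathcal N$ has zero area in the unit sphere.

Fix an orthonormal pair $u,u'$ and a three-dimensional space containing it. Let $V'$ be an orthonormal basis of this space beginning with $u',u$. Let $V$ range over its orthonormal bases beginning with $u$. With finitely many exceptions, $V'^TV$ has the form (9) up to signs.

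The third column of $g*V'$ is orthogonal to $gu$. By hypothesis, the coordinate vector of $gu'/\|gu'\|$ in the basis $g*V$ thus belongs to $\mathcal N$. As $V$ varies, these vectors fill, apart from finitely many points, the circle with polar angle $\angle(gu,gu')$.

This angle is continuous on the connected set of orthonormal pairs. If it were not constant, $\mathcal N$ would have positive area. It equals $\pi/2$ for a pair of right singular vectors of $g$. Hence $g$ preserves orthogonality. □

## V. Relation to the Oja flow and classification

The eigenvalues of $C$ above $\mu$ do not enter $\Gamma$. The next theorem removes them from the whole phase portrait. The second half of its proof adapts the classical crossing-time argument for linear sinks.

*Theorem 1:* Under A1–A3, the flow (3) is topologically equivalent to the product of the Oja flow of $A_+$ on $\mathbb R^{m\times p}$ and the flow $\dot Y=-Y$ on $\mathbb R^{(n-m)\times p}$.

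*Proof:* Split $X$ in (4) into its first $m$ rows $X_+$ and the remainder $X_-$. Put

$$M=X^TX,\qquad M_+=X_+^TX_+,\qquad Q=I+X_-^TB^{-1}X_-.$$

Then $\dot Q=2M_+-MQ-QM$. This identity shows that

$$\Omega(X)=\Big(\tfrac{d}{dt}Q^{1/2}\Big)Q^{-1/2}+Q^{1/2}(M-Q^{-1}M_+)Q^{-1/2}$$

is skew-symmetric. It is smooth in $X$ and vanishes when $X_-=0$.

Forward solutions are bounded and $X_-$ decays exponentially, locally uniformly in the initial point. Hence $\dot O=\Omega O$ has a unique solution tending to $I$ as $t\to\infty$. Its initial value $O(X)$ is orthogonal and continuous in $X$, and its value at time $t$ is $O(X(t))$. Since $O(XV)=V^TO(X)V$ for orthogonal $V$, the map $X\mapsto XO(X)$ is a homeomorphism with inverse $X\mapsto XO(X)^T$.

The map $X\mapsto(X_+Q^{-1/2},\,B^{-1/2}X_-Q^{-1/2})$ is a diffeomorphism onto $\mathbb R^{m\times p}\times\{Y:Y^TY<I\}$. Composing the two maps gives the homeomorphism

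$$X\mapsto(U,Y)=(X_+G,\ B^{-1/2}X_-G),\qquad G=Q^{-1/2}O.$$

Since $\dot G=MG-GG^TM_+G$, it transforms (4) into

$$\dot U=A_+U-UU^TU,\qquad \dot Y=-BY-YU^TU.\tag{13}$$

Compare (13) with the product system having the same first equation and $\dot Y=-Y$. For large $R_0$, the set

$$\mathcal K=\{\|U\|_F\le R_0,\ \|Y\|_F\le\tfrac12\}$$

is forward invariant for both systems, and every trajectory enters its interior.

Temporarily extend (13) to all $Y$ and cut off the first vector field outside a neighbourhood of $\|U\|_F\le R_0$. Then $-\frac{d}{dt}\log\|Y\|_F$ lies between two positive constants along all trajectories through $\mathcal K$ with $Y\ne0$. There is thus a unique time $\tau\le0$ with $\|Y(\tau)\|_F=\frac12$. The map

$$h(U,Y)=(U,e^\tau Y(\tau)),\qquad h(U,0)=(U,0),$$

is a homeomorphism of $\mathcal K$ conjugating the two forward flows.

Finally, multiply the two original vector fields by positive functions, equal to one on $\mathcal K$, so that their flows $\varphi_t$ and $\chi_t$ are complete. The formula $\chi_{-t}\circ h\circ\varphi_t$, with $t$ large, extends $h$ to a global conjugacy of these flows. The substitution $U=A_+^{1/2}Z$ gives the Oja flow. □

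*Theorem 2 (Classification):* Let $p\ge3$. Let $(C,\mu)$ and $(\tilde C,\tilde\mu)$ satisfy A1–A3 on the same space $\mathbb R^{n\times p}$, and let $m\ge3$. The following are equivalent.

(a) The two flows (3) are topologically equivalent.

(b) Their connection graphs are isomorphic as abstract directed graphs.

(c) $\tilde m=m$, and there is a $\kappa>0$ with $\tilde\mu-\tilde\lambda_i=\kappa(\mu-\lambda_i)$ for $i=1,\dots,m$.

*Proof:* It was noted after Definition 1 that (a) implies (b).

Assume (b). By Lemma 6 and (8), the hypothesis of Lemma 7 holds for $\mathcal H_1$ and $\tilde{\mathcal H}_1$. So $g$ can be taken orthogonal, and then $(g*V')^T(g*V)=V'^TV$. Applying (8) to $\Phi$ and its inverse gives $\mathcal H_i=\tilde{\mathcal H}_i$ for all $i\le m-2$.

By Proposition 2, any three consecutive gaps of the two flows are proportional. These triples overlap, so there is one common factor. Since $a_i=b_i+\dots+b_m$, statement (c) follows.

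Assume (c). Scaling $X$ and $t$ in (4) makes the two matrices $A_+$ equal, and Theorem 1 gives (a). □

*Corollary 1:* Let $3\le p\le n$, and let all matrices below have simple eigenvalues.

(1) The Oja flows of positive definite matrices $A$ and $\tilde A$ are topologically equivalent if and only if $\tilde A=\kappa PAP^T$ with $\kappa>0$ and $P$ orthogonal.

(2) Under A1–A3 and $m\ge3$, the flow (3) is not structurally stable, even if only $C$ is perturbed.

(3) Under A1–A3, the flow (3) is equivalent to an Oja flow on the same space if and only if $\mu>\lambda_n$. If $C>0$, it is never equivalent to the Oja flow of $C^{-1}$.

*Proof:* Apply Theorem 2, recalling that an Oja flow has $m=n$. For the last assertion, (c) would make $\lambda_i(\mu-\lambda_i)$ independent of $i$. A quadratic cannot take one value at three distinct points. □

## VI. Minor and major subspace flows on orthonormal frames

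For any symmetric $A$, the flow (1) preserves the Stiefel manifold $Z^TZ=I$. There it is a gradient flow of $\frac12\operatorname{tr}\{Z^TAZ\}$ [5]. The rigidity persists on this manifold, although the equilibria of low rank used in Lemma 6 are absent.

*Theorem 3:* Let $3\le p<n$, and let $A$ and $\tilde A$ be symmetric with simple eigenvalues $a_1>\dots>a_n$ and $\tilde a_1>\dots>\tilde a_n$. For the restrictions of (1) to $Z^TZ=I$, the following are equivalent.

(a) The flows are topologically equivalent.

(b) Their connection graphs are isomorphic.

(c) $\tilde a_i=\kappa a_i+\tau$ for all $i$, with $\kappa>0$ and $\tau\in\mathbb R$.

*Proof:* Adding a multiple of $I$ to $A$ does not change the restricted flow. So (c) implies (a), which implies (b), and both matrices may be assumed positive definite. The graph is then the part of $\Gamma$ of rank $p$, with $m=n$. Measure heights from the lowest index set $\{n-p+1,\dots,n\}$. As in Lemma 3, they are lengths of longest paths, so an isomorphism $\Phi$ preserves them.

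Associate with $[\mathcal I;V]$ the flag whose $s$th member is spanned by $v_1,\dots,v_s$. Two vertices are linked by an undirected chain of steps exactly when they have the same flag. Indeed, since $p<n$, every vector can be moved and thereby given either sign. Thus $\Phi$ induces a bijection of flags.

A block of $l$ rows raises the height by at least $l-1$. A block of rank $q\ge1$ changes at most $q-1$ members of the flag, and a moving block has $q<l$. Hence an edge that raises the height by two and changes the flag has a block of three rows and rank two.

Such an edge changes one member, say the $s$th, and by (10) every change of this member occurs. The least height at which such an edge between two given flags starts is $s-1$, because the first $s-1$ vectors must each have moved once. So $\Phi$ preserves, for each $s$, the relation of differing only in the $s$th member.

Two flags share their $s$th member exactly when they are linked by successive changes of other members. Hence $\Phi$ induces a bijection of subspaces preserving dimension and inclusion. It therefore acts on flags by some $g\in GL(p,\mathbb R)$.

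Next consider the edges that raise the height by three and change members $s$ and $s+1$. Each has a block of four rows and rank three. This block transforms $v_s,v_{s+1},v_{s+2}$ as in (8), for some $i$. Conversely, every such block changes both members, because $H_{14}\ne0$ by (12). The following families of these edges are preserved by $\Phi$.

- Take the $j$th edges of paths that start at height zero and use only such edges with $s=1$. They have $i=n-p+1-j$, for $j=1,\dots,n-p$.
- For each $2\le s\le p-2$, take the edges starting at the least possible height. They have $i=n-p+s-1$.

Each family consists of all edges between two fixed index sets. Together they cover $i=1,\dots,n-3$. Lemma 7, applied to a family with $s=1$, shows that $g$ can be taken orthogonal. Then $\mathcal H_i=\tilde{\mathcal H}_i$ for all $i\le n-3$, and Proposition 2 gives (c). □

In particular, for $3\le p<n$ and a simple spectrum, the major and minor subspace flows of $C$ on orthonormal frames, given by $A=C$ and $A=-C$, are equivalent if and only if the spectrum of $C$ is symmetric about its midpoint.

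## VII. Conclusion

Under A1–A3, with $p\ge3$ and $m\ge3$, the phase portrait of the generalised Oja flow determines the positive eigenvalues of $\mu I-C$ up to scale and is independent of the values of the negative ones. This information is absent from the phase portrait of the subspace. It is carried by the basis, which the symmetry of the cost function leaves free to rotate.

The restriction $p\ge3$ is sharp for the connection graph, by Proposition 1. Whether flows with $p=2$ have other topological moduli is not settled here, nor is the case of repeated eigenvalues.
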